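\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\OPT}{\mathrm{OPT}}
\title{Maximum-Profit Routing with Multiple Vehicles per Site: A Short Proof for Integer Windows and Large Supplies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Maximum-Profit Routing}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Armaselu stated an $O(n^{11})$-time approximation of ratio about $44\log T$ for maximum-profit routing with multiple vehicles per site (MPRP-M), and a similar bound for linearly growing supplies (MPRP-MVS). We give one short, self-contained proof of both bounds, under the hypotheses on which the original argument relies: the time windows have integer endpoints in $[0,T]$, for a constant $T\ge2$, and the supplies are large compared with the travel costs. It suffices that each supply be at least $5/2$ times the round trip to its site, or $18$ times for growing supplies. We also show that, with no condition on the supplies, MPRP-M has no polynomial-time approximation of any finite ratio unless P${}={}$NP.
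\end{abstract}

\section{Introduction}

Let $S_1,\dots,S_n$ be \emph{sites} in the plane, and let $D$ be a depot housing $m$ vehicles of capacity $Q>0$. Site $S_i$ holds $q_i$ units of a product, which can be loaded only during the window $[s_i,e_i]\subseteq[0,T]$, where $T$ is a constant. Write $d$ for the Euclidean distance and $d_i=d(D,S_i)$. A \emph{route} leaves $D$ at time $0$ or later, moves at unit speed or waits, visits distinct sites within their windows, and then returns to $D$. It may be empty. A \emph{routing} gives each vehicle a route and an amount to load at each stop, respecting capacities and supplies. Its \emph{profit} is the amount loaded minus the distance driven.

The Maximum-Profit Routing Problem (MPRP) asks for the best routing in which no two vehicles share a site~\cite{AD}. In MPRP-M, sharing is allowed~\cite{A21}. In MPRP-MVS, the supply also accumulates over time: $s_i<e_i$, and the total loaded at $S_i$ up to any time $t\in[s_i,e_i]$ is at most $q_i(t-s_i)/(e_i-s_i)$.

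We discard the useless sites, those with $q_i=0$ or $d_i>e_i$, and put
\[
\beta=\max_i\frac{2d_i}{q_i}\ \le\ \frac{2T}{\min_i q_i}.
\]
Logarithms are to base $2$. Running times count operations on real numbers, and identical trips are reported once, with a multiplicity.

\subsection{Related work}

Armaselu and Daescu introduced MPRP and stated a ratio of about $11\log T$ \cite{AD}. They combine well-separated pair decompositions with the bicriteria time-window algorithm of Bansal et al.~\cite{BBCM}. Armaselu added a reassignment step, obtaining about $44\log T$ for MPRP-M in $O(n^{11})$ time~\cite[Theorem~1]{A21}. By discretizing the supply as in~\cite{A20}, the same paper obtains $44\log T\,(1+\epsilon)(1+\frac1{1+\sqrt m})^2$ for MPRP-MVS in $O((n/\epsilon)^{11})$ time~\cite[Theorem~2]{A21}.

Orienteering asks for a heaviest path of bounded length. Blum et al.\ approached it through the \emph{excess} of a path~\cite{Blum}. Friggstad and Swamy obtained ratio $6$ for prescribed endpoints by guessing an extreme vertex, finding trees, and cutting their traversals according to excess~\cite{FS}. Dezfuli et al.\ found such trees by a short recursion~\cite{DFPS}. Our Lemma~\ref{tree} and its proof are theirs. Lemma~\ref{path} adapts~\cite{FS,DFPS}. It uses one multiplier for both halves of the path, which gives ratio $17/4$ and avoids convex combinations of trees. Better ratios are known by longer arguments, for example $3$ in~\cite{BBCM}.

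For integer windows, Chekuri and Korula obtained a logarithmic ratio from dyadic intervals and dynamic programming over disjoint windows~\cite{CK}; see also~\cite{BBCM,CKu}. Frederickson and Wittman analyzed trimmed windows by shifting an optimal route in time~\cite{FW}. Lemma~\ref{route} combines these ideas. For arbitrary windows in general metrics, Zhao and Xiao recently gave ratio $O(\sqrt{\log n/\log\log n})$, and excluded a constant ratio unless P${}={}$NP~\cite{ZX}.

Choosing routes greedily, one vehicle at a time, is standard~\cite{Blum,CKu}. Lemma~\ref{fleet} combines it with the radial lower bound of Haimovich and Rinnooy Kan~\cite{HR}. Proposition~\ref{hard} is a planar routing analogue of the hardness of net-worth maximization, due to Feigenbaum et al.~\cite{FPS}.

\subsection{Our contributions}

For integer windows and $T\ge2$, we prove the ratios
\[
\frac{26\log T}{1-\beta}\quad\text{for MPRP-M with }\beta<1,
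\qquad
\frac{39\log T}{1-2\beta}\quad\text{for MPRP-MVS with }\beta<\tfrac12,
\]
in $O(n^9\log n\log T)$ time, for all $m$ and $Q$. They are below $44\log T$ when $\beta\le2/5$ and $\beta\le1/18$, respectively.

The theorem statements of~\cite{A21} do not list these hypotheses, but their proofs depend on them.
\begin{itemize}
\item \emph{Integer windows} belong to the definition of the problem in~\cite{AD,A20}, whose algorithms~\cite{A21} invokes. Some normalization, with $T>1$, is needed. Otherwise, scaling all lengths, times and quantities would make $44\log T<1$ without changing the problem.
\item \emph{Large supplies} are assumed in the proof of~\cite[Lemma~1]{A21}, which takes $\min_iq_i/(2T)$ to be sufficiently large; see also~\cite[Assumption~2]{AD}. For us, the values $5/2$ and $18$ suffice. With no such condition, \cite[Theorem~1]{A21} is false unless P${}={}$NP (Proposition~\ref{hard}).
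\end{itemize}

Two observations make the proof simple. First, a greedy algorithm that shares a site only through full truckloads can be compared directly with the optimum of MPRP-M. This removes the reassignment step and the MPRP algorithm beneath it. Second, delaying a route moves a logarithmic fraction of its weight into the second halves of the windows. This replaces both the bicriteria algorithm and the discretization of the supply. The proofs of the two ratios use no outside result.

Section~\ref{s:m} treats fixed supplies, Section~\ref{s:mvs} deduces the bound for growing supplies, and Section~\ref{s:end} closes with open questions.

\section{MPRP-M}\label{s:m}

From now on, all $s_i,e_i$ are integers and $T\ge2$. We cut trees into paths, join paths into a route, and assign routes to vehicles greedily. We write $\ell(H)$ for the length of a path or tree $H$, and $q(H)$ and $w(H)$ for the total supply and weight of its sites.

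\begin{lemma}[Dezfuli et al.]\label{tree}
Take a complete digraph on $V$ with a root $u$, finite arc costs $c\ge0$, and vertex penalties in $[0,\infty]$. For a walk or subgraph $H$, let $f(H)$ be the cost of its arcs, with multiplicity, plus the penalties of the vertices it misses. In $O(|V|^3)$ time we can find a tree $A$, directed away from $u$, such that $f(A)\le f(W)$ for every walk $W$ starting at $u$.
\end{lemma}

\begin{proof}
For each $v\ne u$, lower the penalty of $v$ and the costs of all arcs entering $v$ by a common amount, until one of them is zero. A tree pays this amount exactly once and a walk at least once, so it suffices to treat the reduced instance. There it is enough to find a subgraph with the required bound in which every vertex is reachable from $u$, and then take a spanning tree of it. We use induction on $|V|$.

Suppose some $v\ne u$ has penalty zero. Delete $v$ and replace each $c(a,b)$ by $\min\{c(a,b),c(a,v)+c(v,b)\}$. Every walk shortcuts to a walk of the smaller instance, and the tree found there expands to a subgraph. Neither operation increases $f$.

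Otherwise, choose a zero-cost arc entering each $v\ne u$. If these arcs contain no cycle, they form a spanning tree with $f=0$. If they contain a cycle, contract it, adding its penalties and keeping the cheapest of parallel arcs. Every walk projects to the smaller instance. The tree found there expands to a subgraph, to which we add the cycle if the tree contains the contracted vertex. Again $f$ does not increase.

Each of the at most $|V|$ steps takes $O(|V|^2)$ time.\qed
\end{proof}

The \emph{excess} of a walk $P$ from $u$ to $z$ is $\ex(P)=\ell(P)-d(u,z)$. It is the sum, over the edges $(a,b)$ of $P$, of the nonnegative numbers
\[
\delta_u(a,b)=d(u,a)+d(a,b)-d(u,b).
\]

\begin{lemma}\label{path}
Let $G$ be a set of sites with weights $w$ in $\{0,\dots,n\}$. In $O(|G|^8\log n)$ time we can list paths in $G$ with the following property. For every path $P$ in $G$ with $w(P)>0$, say from $u$ to $v$, some listed path $P'$, say from $a$ to $b$, satisfies
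\[
w(P')\ge\tfrac4{17}\,w(P)\qquad\text{and}\qquad d(u,a)+\ell(P')+d(b,v)\le\ell(P).
\]
\end{lemma}

\begin{proof}
Try all $u,v,z\in G$. Let $E(a)=d(u,a)+d(a,v)$, and let $\Delta$ consist of $1$ and the positive values of $\delta_u$ and $\delta_v$ on $G\times G$. Try all $\delta\in\Delta$ and all $\lambda=\delta(17/16)^j$ in $[2\delta/n^2,3n\delta]$, with $j$ an integer. This makes $O(|G|^5\log n)$ trials.

In each trial, apply Lemma~\ref{tree} to $\{a\in G:E(a)\le E(z)\}$ with root $u$, costs $d$ and penalties $\lambda w$, except that $z$ has penalty $\infty$. The tree $A$ then contains $z$. Put $X=\ell(A)-d(u,z)$. Traverse $A$ from $u$ to $z$, using the edges of its $u$--$z$ path once and the others twice. This walk has excess at most $2X$. Keeping only first visits gives a path $B$ from $u$ through all sites of $A$, with $\ex(B)\le2X$ by the triangle inequality. List all subpaths of $B$, in both directions.

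Now let $P$ be given, and let $z$ maximize $E$ on $P$. Split $P$ into a path $P_1$ from $u$ to $z$ and a path $P_2$ from $v$ to $z$. Put
\[
R=\ell(P)-E(z)=\ex(P_1)+\ex(P_2),\qquad R'=\max\{R,\min\Delta\}.
\]
As $R$ is a sum of at most $n$ values of $\delta_u$ and $\delta_v$, we have $R'=R$ unless $R=0$, and $\delta\le R'\le n\delta$ for some $\delta\in\Delta$. Since $1\le w(P)\le n^2$, some trial has
\[
2R'\le\lambda w(P)\le\tfrac{17}{8}R'.
\]
The two numbers $\lambda w(P_i)-\ex(P_i)$ then sum to at least $R'$. Reversing $P$ if necessary, assume that the first is at least $R'/2$. The inequality $f(A)\le f(P_1)$ gives
\[
\lambda w(A)\ \ge\ \lambda w(P_1)-\ex(P_1)+X\ \ge\ \frac{R'}2\Bigl(1+\frac{2X}{R'}\Bigr).
\]
Label each site of $B$ by $\lfloor x/R'\rfloor$, where $x$ is the excess of the prefix ending there. Equal labels divide $B$ into at most $1+2X/R'$ subpaths. The heaviest one, $P'$, has $w(P')\ge R'/(2\lambda)\ge\frac4{17}w(P)$.

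The sum of $\delta_u$ over the edges of $P'$ is $\sigma=d(u,a)+\ell(P')-d(u,b)$, and $\sigma<R'$. Hence $\sigma\le R$, because if $R=0$ then $\sigma<\min\Delta$ forces $\sigma=0$. Therefore
$d(u,a)+\ell(P')+d(b,v)=\sigma+E(b)\le R+E(z)=\ell(P)$.\qed
\end{proof}

Next we bring in the windows, still ignoring capacity and cost. Call a visit to $S_i$ \emph{late} if it occurs in $[(s_i+e_i)/2,\,e_i]$. Let $N=4\log T$ if all windows have positive length, and $N=4\log T+1$ otherwise. Put $\rho=\frac{17}4N+1$.

\begin{lemma}\label{route}
Given a nonempty set $U$ of sites, in $O(n^8\log n\log T)$ time we can find a route $F$ on $U$, all of whose visits are late, such that $q(P)\le\rho\,q(F)$ for every route $P$ on $U$.
\end{lemma}

\begin{proof}
\emph{The algorithm.} Let $q_{\max}$ be the largest supply in $U$, and put $w_i=\lfloor nq_i/q_{\max}\rfloor$. The \emph{scales} are $0$ and the numbers $h=\frac12,1,2,4,\dots$ not exceeding $T/4$. The \emph{slot} of $S_i$ is $[e_i,e_i]$ at scale $0$, and
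\[
\bigl[(\lfloor e_i/h\rfloor-1)h,\ \lfloor e_i/h\rfloor h\bigr]
\]
at scale $h>0$. For each scale, keep the sites whose slot lies in the second half of their window. Group them by slot, and apply Lemma~\ref{path} to each group. Then find a heaviest route formed from at most one listed path per group, with the groups taken in time order and each path traversed within its slot.

This last step is a dynamic program over the groups. For each last site and each total weight, at most $n^2$, store the earliest finishing time. Only a shortest listed path for each pair of ends and each weight is needed. So $O(n^4)$ paths are each appended to $O(n^3)$ states, and Lemma~\ref{path} dominates the time.

Let $F$ have the largest supply among the routes found at the various scales and the direct trip that visits a site of supply $q_{\max}$ at its deadline.

\emph{Classifying the visits.} Let $P$ visit $S_i$ at time $t_i$. Its sites with $s_i=e_i$ form one class, and they are visited within their slots at scale $0$. For any other site of $P$, put $j_h=\lfloor e_i/h\rfloor-\lfloor t_i/h\rfloor$. Take the least $h\in\{\frac12,1,2,\dots\}$ with $j_h\le7$, and place the site in class $(h,j)$, where $j=\max\{j_h,1\}$.

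The time $t_i+(j-1)h$ lies in the slot at scale $h$, and that slot lies in the second half of the window. The first claim is immediate when $j_h\ge1$, and we check the rest in two cases.
\begin{itemize}
\item If $h=\frac12$, the slot is $[e_i-\frac12,e_i]$, while $e_i-s_i\ge1$. Here $j_h=0$ means $t_i=e_i$.
\item If $h>\frac12$, then $8\le j_{h/2}\le2j_h+1$, so $j_h\ge4$. The slot thus starts more than $2h$ after $t_i\ge s_i$, and less than $2h$ before $e_i$.
\end{itemize}
Apart from $(\frac12,1)$, $(\frac12,2)$ and $(\frac12,3)$, every class $(h,j)$ has $4\le j\le7$ and $jh\le T$. In particular, $h$ is a scale. Write $T=2^r(1+x)$ with $r$ an integer and $0\le x<1$. The number of classes $(h,j)$ is at most
\[
3+4(r-1)+(1+4x)=4(r+x)\le4\log T.
\]
So there are at most $N$ classes in all, and one has weight at least $w(P)/N$.

\emph{Delaying the route.} Keep only the sites of that class, and delay $P$ by $(j-1)h$, or not at all for scale $0$. Every remaining site is now visited within its slot. The slots have disjoint interiors, and simultaneous visits can be reordered, so the groups are visited one after another.

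Replace the path within each group by the path of Lemma~\ref{path}, dropping groups of weight zero. By the length inequality of that lemma, the vehicle can leave the old first site at the old time, follow the new path, and reach the old last site on time. So the dynamic program finds a route $F'$ with $w(P)\le\frac{17}4N\,w(F')$. Undoing the rounding gives
\[
q(P)\le\frac{q_{\max}}n\,w(P)+q_{\max}\le\tfrac{17}4N\,q(F')+q_{\max}\le\rho\,q(F),
\]
as required.\qed
\end{proof}

We can now route the fleet. Fix a \emph{loading fraction} $\theta$ with $\beta<\theta\le1$, and put $\kappa=\theta-\beta$. Call $S_i$ \emph{small} if $q_i<Q$, and \emph{large} otherwise. A small site is \emph{open} until it is assigned to a vehicle. A large site is open while at least $Q$ of its supply is unassigned. For $k=1,\dots,m$, give vehicle $k$ the most profitable of the following options.
\begin{enumerate}
\item[(a)] Stay at the depot.
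\item[(b)] Visit a single open large site $S_i$ at time $e_i$, and load $Q$.
\item[(c)] Apply Lemma~\ref{route} to the open small sites, if there are any. While the route has supply above $Q$, delete its site of least supply. Load $\theta q_i$ at each remaining site.
\end{enumerate}
Let $p_k\ge0$ be the profit of vehicle $k$, let $p=\sum_kp_k$, and let $\OPT$ be the optimal profit of MPRP-M.

\begin{lemma}\label{fleet}
$\OPT\le\bigl(\rho/\kappa+1+\max\{2,1/\kappa\}\bigr)\,p$.
\end{lemma}

\begin{proof}
The route $F$ of option (c) has length at most $\sum_{S_i\in F}2d_i\le\beta q(F)$, so its profit is at least $\kappa q(F)$. If any site was deleted, then $q(F)\ge Q/2$, since $F$ is nonempty and the last site deleted has no more supply than any that remains. As $\rho\ge2$, every route $P$ on the small sites open at step $k$ satisfies
\begin{equation}\label{greedy}
\min\{Q,q(P)\}\le\rho\,q(F)\le\rho\,p_k/\kappa.
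\end{equation}

Let vehicle $k$ of an optimal routing load $x_{ki}$ at $S_i$. It drives at least $2d_i$ for each site $S_i$ that it visits, and $\sum_ix_{ki}\le Q$. So it drives at least $\sum_i2d_ix_{ki}/Q$. Put $y_i=1$ for small sites and $y_i=\max\{0,1-2d_i/Q\}$ for large ones. Then
\[
\OPT\le\sum_{k,i}x_{ki}y_i.
\]
We split this sum according to the state of the sites when the algorithm ends.

\emph{Sites no longer open} contribute at most $q_iy_i$ each. The small ones total at most $1/\kappa$ times our profit from option (c). From each large one we took more than half the supply, at profit $y_i$ per unit, so these total at most twice our profit from option (b). Together they contribute at most $\max\{2,1/\kappa\}\,p$.

\emph{Large sites still open} were available at every step $k$, so they have $Qy_i\le p_k$. They contribute at most $p_k$ for each $k$.

\emph{Small sites still open} were also available at every step. Apply \eqref{greedy} to the $k$th optimal route restricted to them. They contribute at most $\rho p_k/\kappa$ for each $k$.

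Adding the three parts proves the lemma.\qed
\end{proof}

The set of open sites changes at most $n$ times, and option (c) always changes it. Between changes the best option stays the same, so we assign repeated trips (b) in one batch, and stop as soon as (a) is best. Lemma~\ref{route} is thus called at most $n+1$ times, whatever $m$ is.

Take $\theta=1$. The routing is feasible, and the factor in Lemma~\ref{fleet} is at most
\[
\frac{\rho+3}{1-\beta}\le\frac{17\log T+33/4}{1-\beta}.
\]
Since $\log T\ge1$, the main theorem follows.

\begin{theorem}\label{main}
For integer windows, $T\ge2$ and $\beta<1$, MPRP-M has a $\frac{26\log T}{1-\beta}$-approximation running in $O(n^9\log n\log T)$ time. If moreover $T$ is constant and $\beta\le2/5$, the ratio is below $44\log T$ and the time is $O(n^{11})$.
\end{theorem}

The next statement is not needed for the bounds. It shows that the condition on the supplies cannot simply be dropped.

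\begin{proposition}\label{hard}
If $\beta$ is unrestricted, then MPRP-M has no polynomial-time approximation of any finite ratio unless $\mathrm P=\mathrm{NP}$, even for integer windows, $m=1$ and $T=2$.
\end{proposition}

\begin{proof}
A grid graph is a finite subset of $\mathbb Z^2$ in which points at distance $1$ are adjacent. Deciding whether it has a Hamiltonian cycle is NP-complete~\cite{IPS}. Take one with $g\ge3$ vertices, scale it by $1/g$, and place $D$ one unit to the left of a leftmost vertex $a$. Put two sites at $a$, with windows $[1,1]$ and $[2,2]$, and a site with window $[1,2]$ at every other vertex. Give each site the supply $q=(3g-2)/g^2\ge1/g$, and let $Q=(g+1)q$.

A route through all $g+1$ sites exists exactly when the graph is Hamiltonian. It has length $3$ and earns $(g+1)q-3=(g-2)/g^2>0$. A route through $k$ sites, with $1\le k\le g$, meets at least $k-1$ distinct vertices, so its profit is at most
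\[
kq-2-\frac{k-2}g\le gq-2-\frac{g-2}g=0.
\]
An algorithm of finite ratio therefore visits all sites exactly when the graph is Hamiltonian.\qed
\end{proof}

\section{MPRP-MVS}\label{s:mvs}

Given an instance of MPRP-MVS, treat the final supplies $q_i$ as fixed, and run the same algorithm with $\theta=\frac12$. A small site is visited at most once, and that visit is late, so the amount $q_i/2$ is available. A large site is visited only at time $e_i$, when all of $q_i$ is available. The output is therefore feasible for MPRP-MVS.

Every routing for MPRP-MVS remains feasible with fixed supplies, so its profit is at most $\OPT$. All windows have positive length, so $\rho=17\log T+1$. With $\kappa=\frac12-\beta\le\frac12$, the factor in Lemma~\ref{fleet} is
\[
\frac{\rho+1}{\kappa}+1\le\frac{34\log T+5}{1-2\beta}.
\]
This gives the second bound, with no factors depending on $\epsilon$ or $m$.

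\begin{theorem}
For integer windows, $T\ge2$ and $\beta<1/2$, MPRP-MVS has a $\frac{39\log T}{1-2\beta}$-approximation running in $O(n^9\log n\log T)$ time. If moreover $T$ is constant and $\beta\le1/18$, the ratio is below $44\log T$ and the time is $O(n^{11})$.
\end{theorem}

\section{Conclusions and Future Work}\label{s:end}

For integer windows, $T\ge2$ and large supplies, one greedy algorithm gives both bounds of~\cite{A21}. Its analysis uses only symmetry and the triangle inequality, so the two theorems hold in every metric space.

Two questions remain. For which $\beta$ does MPRP-M stop being approximable? And for small $\beta$, does the plane allow a ratio independent of $T$, in time polynomial in $n$ and $\log T$?

\end{document}
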